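# Finite Sample Cost of the Noise Model Order in System Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much accuracy is lost by fitting a noise model of high order to $N$ data points, when its poles and zeros are confined to a disc of radius $\eta<1$. Existing finite sample bounds grow at least linearly with the order $n$. We show that for a system started from rest the true growth is *logarithmic*. In an overparameterised prediction error estimate, the $2n$ parameters of the noise model cost as much as
$$d\approx \frac{\log(n\sqrt N)}{\log(1/\eta)}$$
free parameters, and no estimator improves on the leading constant. For ARMA systems, an explicit estimator attains this constant for orders almost exponential in $N$. The number of data points needed for a fixed accuracy is therefore $\log n$, up to powers of $\log\log n$. If the record is instead taken from the stationary process, with unknown initial state, its length must be at least proportional to $n$.

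**Keywords:** System identification, finite sample properties, model order, cepstrum

## 1 Introduction

Weyer and Campi (1999) bounded the loss incurred by minimising an empirical prediction error cost in place of its expected value. Their Box–Jenkins model class is specified by an order and by a radius $\eta$ containing the singularities. Their bound grows exponentially with the order, whereas asymptotic theory suggests a loss proportional to the number of parameters. In this paper we determine the actual dependence on the order of the noise model.

The main result (Section 2) is that this dependence is logarithmic. The reason is that the $k$th Taylor coefficient of the *logarithm* of the noise model is at most $2n\eta^k/k$, which falls below the statistical resolution $1/\sqrt N$ after about $d$ terms.

The difficulty is that the filters themselves can have gains exponential in $n$ and memory much longer than the record. We therefore use neither mixing nor uniform convergence of the cost. Their place is taken by determinant inequalities for triangular Toeplitz matrices.

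### 1.1 The data generation mechanism

Fix $0<\eta<1$ and write $z=q^{-1}$ for the backward shift. Let $\mathcal P_n$ be the set of real polynomials of the form $\prod_{i=1}^n(1-a_iz)$ with all $|a_i|\le\eta$. The data are
$$y(t)=G_0u(t)+H_0e(t),\qquad t=1,\dots,N,\qquad G_0=\frac{B_0}{A_0},\quad H_0=\frac{C_0}{D_0},$$
with $N\ge2$. Here $C_0,D_0\in\mathcal P_{n_0}$, $A_0\in\mathcal P_m$, and $B_0$ is a real polynomial of degree at most $m$ with $B_0(0)=0$. The input is an arbitrary deterministic sequence, and the $e(t)$ are independent $\mathcal N(0,\sigma^2)$ variables. When $m=0$ there is no plant, and we speak of the ARMA case.

Except in Theorem 2.4, *the system and all predictors start from rest*: every signal is zero for $t\le0$.

### 1.2 Model class

The models are $G=B/A$ and $H=C/D$. The pair $(C,D)$ ranges over $\mathcal P_n\times\mathcal P_n$, where $n\ge\max(n_0,1)$. The pair $(A,B)$ ranges over any compact set of plants of the above form that contains $(A_0,B_0)$.

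We denote the resulting class by $\Theta$ and the true system by $\theta_0$. Pole-zero cancellations are allowed, and no excitation condition is imposed.

### 1.3 The identification criterion

The prediction error of a model $\theta$ is
$$\varepsilon(\theta)=H^{-1}(y-Gu)=F(e+v),\qquad F=\frac{H_0}{H}=\sum_{k\ge0}F_kz^k,\qquad v=H_0^{-1}(G_0-G)u .$$
Let $V_N(\theta)=N^{-1}\sum_{t=1}^N\varepsilon^2(t,\theta)$ and $\bar V_N(\theta)=EV_N(\theta)$, and let $\hat\theta_N$ minimise $V_N$ over $\Theta$. The minimum of $\bar V_N$ is $\sigma^2$, and we study the relative excess cost
$$\Delta(\theta)=\frac{\bar V_N(\theta)-\sigma^2}{\sigma^2}=\frac{|Fv|^2}{N\sigma^2}+\sum_{k=1}^{N-1}\Big(1-\frac kN\Big)F_k^2, \tag{1}$$
where $|\cdot|$ is the Euclidean norm of a signal.

In the ARMA case, (1) defines $\Delta(H)$ for any real power series $H$ with $H(0)=1$. By an *estimator* we mean any measurable map from the data to such series.

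## 2 The main result

Throughout, $0<\delta\le1/2$ and
$$d=\left\lceil\frac{\log(n\sqrt N)}{\log(1/\eta)}\right\rceil,\qquad \xi=\log\frac1\delta,\qquad \Lambda=\log\frac N\delta .$$
The letters $K$ and $c$ denote positive constants depending only on $\eta$, as do the constants in $O(\cdot)$. Unless numbered, they may change from line to line.

**Theorem 2.1** *Suppose that $\nu:=(m+1)d\Lambda/\sqrt N\le c$. With probability at least $1-\delta$,*
$$\Delta(\hat\theta_N)\le K\,\frac{d+m+\xi}{N}. \tag{2}$$
*If also $n\ge2\max(n_0,d)$, then with probability at least $1-\delta$,*
$$\Big|\sqrt{N\Delta(\hat\theta_N)}-\sqrt d\,\Big|\le K\sqrt{\nu d+m+\xi+\log d}. \tag{3}$$

Fix $m$ and let $N\to\infty$ with $n\ge 2d$ and $\log n=o(\sqrt N/\log N)$. Then (3) gives $N\Delta(\hat\theta_N)/d\to1$ in probability, uniformly over the input and over all true systems with $n_0\le n/2$. This is the classical rule "number of parameters over number of data points" (Akaike (1970)), with $d$ in place of $2n$.

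The next result shows that the constant is optimal.

**Theorem 2.2** *Consider the ARMA case with $n\ge2d$. Let $d_0=d-\lceil K_1\log 2d\rceil$, with $K_1$ from Lemma 3.1, and suppose that $l=\min(d_0,N-1)\ge1$. For every estimator $\hat H$ and every $t>0$ there is an $H_0\in\mathcal P_{\lfloor n/2\rfloor}$ such that*
$$\Pr\{N\Delta(\hat H)\le t\}\le\sqrt{(1+K/d)\,t/l}.$$

In particular, when $d\to\infty$ and $d<N$, no estimator can guarantee $N\Delta\le(1-\tau)d$ with probability tending to one, for any fixed $\tau>0$.

Theorem 2.1 needs $N$ somewhat larger than $d^2$. A different estimator, which involves no nonconvex search, needs little more than $d$ data points.

**Theorem 2.3** *Consider the ARMA case. Let $0<\tau<1$ and $N\ge K\tau^{-3}d\Lambda^8$. The estimator constructed in Section 3 satisfies, for every system with $n_0\le n$,*
$$\sqrt{N\Delta(\hat H)}\le(1+\tau)\sqrt d+K\sqrt\xi$$
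*with probability at least $1-\delta$.*

Thus $(1+o(1))d/N$ is the optimal accuracy whenever $n\ge2d$ and $\log n=o(N/\log^8N)$. Moreover, for large $n$, the smallest $N$ for which $\Delta\le1/10$ can be guaranteed with probability $1/2$ satisfies
$$c\log n\le N\le K\log n\,(\log\log n)^8 .$$
The proofs show that the upper bounds remain true when the sum in (1) is replaced by its steady state version $\sum_{k\ge1}F_k^2$.

At a fixed order, initial conditions are asymptotically irrelevant. Here they change the required sample size exponentially.

**Theorem 2.4** *Suppose that the data are $N\le cn$ consecutive values of the stationary process $H_0e$. For every estimator there are $C_0,D_0\in\mathcal P_n$ such that, with probability at least $1/3$, the series $F=H_0/\hat H$ has $|F_1|\ge1$. On this event the steady state excess cost is at least $\sigma^2$.*

The bounds of Weyer and Campi (1999), developed further in Campi and Weyer (2002), are obtained through $\sup_\theta|V_N-\bar V_N|$. Stamouli et al (2024) obtained a bound proportional to the number of parameters over $N$ for identifiable ARMA models started from rest, once $N$ exceeds a polynomial in that number. The analysis of Paulin and Elvira (2026) keeps the order fixed. None of these results gives consistency when $n\ge N$.

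The closest earlier result is that of Goldenshluger and Zeevi (2001). They obtained the rate $\log N/N$ for transfer functions that are analytic, and bounded above and below by fixed constants, on a disc of radius greater than one. The $\log N$ part of $d$ is the same effect. Fattahi (2020) obtained a logarithmic dependence on dimension for estimating Markov parameters from an observed white input, with errors polynomial in a bound on the impulse response. In the present class these bounding constants are exponential in $n$, so neither result gives the dependence on the order found here.

Several ingredients are borrowed. Models with finitely many cepstral coefficients are due to Bloomfield (1973), and our estimator draws on homomorphic deconvolution with exponential weighting (Oppenheim and Schafer (1975)). The union bound over Hellinger affinities follows Le Cam (1973). The lower bound is a variant of the van Trees inequality, related to the entropy versions in Aras et al (2019).

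## 3 Derivation of the main result

By scaling we take $\sigma=1$. For a power series $F$, $\|F\|_1$ and $\|F\|_2$ are norms of the coefficient sequence, and $\|F\|_\infty$ is the supremum on the unit disc. Integrals $\int$ without a stated variable are averages over the unit circle.

A signal $x$ is identified with $x(z)=\sum_{t=1}^Nx(t)z^{t-1}$. The filtered signal $Fx$ is then the product modulo $z^N$. Equivalently, $Fx=T(F)x$ with $T(F)$ an $N\times N$ lower triangular Toeplitz matrix, and $\|T(F)\|\le\|F\|_\infty\le\|F\|_1$.

The hypotheses of Theorems 2.1 and 2.3 let us assume in their proofs that $N$, and hence $d$, exceeds any given constant. It is enough to obtain failure probability $K\delta$, since $\delta$ can be rescaled. Two auxiliary results on the noise and the plant are proved in Appendix A.

The $k$th coefficient of $\log P$, for $P\in\mathcal P_n$, has modulus at most $n\eta^k/k$. Hence for every $\theta\in\Theta$ the series $f=\log F$ satisfies
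$$f(0)=0,\qquad |f_k|\le\frac{4\eta^{k-d}}{d\sqrt N}\quad(k>d). \tag{4}$$
We call any real series satisfying (4) *admissible*, and write $f^\circ=\sum_{k\le d}f_kz^k$. Put $\lambda=\exp(1/d)$. For large $N$ we have $\eta\lambda\le\sqrt\eta$, so
$$\sum_{k>d}|f_k|\lambda^k\le\frac K{d\sqrt N}\le1. \tag{5}$$
The maximum modulus of $f^\circ$ on a disc grows by a factor of at most $\exp(1)$ when the radius is multiplied by $\lambda$. Also, by Cauchy's estimate applied to $F=\exp f$,
$$|f|\le M\text{ on }|z|\le\lambda\quad\Longrightarrow\quad\sum_{k>i}|F_k|\le d\exp(M-i/d),\quad i=0,1,\dots \tag{6}$$

The first lemma shows that almost $d$ coefficients can be varied freely within the class.

**Lemma 3.1** *There is a constant $K_1$ with the following property. Let $n\ge2d$, $j=\lfloor n/(2d)\rfloor$ and $d_0=d-\lceil K_1\log2d\rceil$. If $g=\sum_{k=1}^{d_0}g_kz^k$ is real and $|g_k|\le d/\sqrt N$, then*
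$$R_g:=(1+g/j)^j\in\mathcal P_{\lfloor n/2\rfloor},\qquad \|g\|_1/j\le\min(\eta,K/d).$$

**Proof:** Since $\eta^{1-d}\le n\sqrt N$, a large enough $K_1$ gives
$$\sum_k|g_k|\eta^{-k}\le\frac{dn\,\eta^{d-d_0-1}}{1-\eta}\le\frac n{4d}\le j .$$
So $1+g/j$ has no zero in $|z|<1/\eta$, and $\|g\|_1\le\eta j$. The degree of $R_g$ is at most $jd\le n/2$. Finally, $\|g\|_1/j\le4d^3/(n\sqrt N)\le4d^3\eta^{d-1}\le K/d$. ∎

To measure the distance from $F$ to $1$ we use
$$\Phi(F)=\log\det\frac{I+T(F)^TT(F)}2=\sum_i\log\cosh(\log s_i),$$
where the $s_i$ are the singular values of $T(F)$. The equality holds because $\prod s_i=1$. In particular $\Phi(F)=\Phi(1/F)\ge0$.

**Lemma 3.2** *Let $F=\exp f$ with $f$ admissible.*

*(a) If $N\ge2d$, then*
$$\Phi(F)\ge\frac N{128d}\log(1+\|f^\circ\|_1^2).$$

*(b) If $b\ge1$, $M=32bd\log N$ and $N\ge KdM$, then*
$$\log\|T(F)\|\le M+\Phi(F)/b.$$

**Proof:** By the Cauchy–Binet formula, $\det(I+T^TT)$ is the sum of the squares of all minors of $T$, including the empty one. Both parts use this fact.

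(a) Write $\Phi_i$ for $\Phi$ computed with $i\times i$ matrices. In a block triangular matrix, a product of minors of the diagonal blocks is itself a minor. Hence $\Phi_{i+i'}\ge\Phi_i+\Phi_{i'}$, and so $\Phi\ge N\Phi_{2d}/(4d)$.

Let $\tilde F=1/F$ and $X^2=d\sum_{k=1}^d(F_k^2+\tilde F_k^2)$. With $s_i$ now the singular values of the $2d\times2d$ matrix,
$$\exp(2\Phi_{2d})\ge1+\frac14\sum_i(s_i-s_i^{-1})^2=1+\frac14\sum_{k=1}^{2d-1}(2d-k)(F_k^2+\tilde F_k^2)\ge1+\frac{X^2}4 .$$
The identity $f'=F'\tilde F$ gives $|f_k|\le\sum_{i=1}^k|F_i||\tilde F_{k-i}|$, so $\|f^\circ\|_1\le X(1+X)$. Therefore
$$1+\|f^\circ\|_1^2\le(1+X^2/4)^{16}\le\exp(32\Phi_{2d}),$$
which proves (a).

(b) The claim is immediate if $\|f\|_1\le M$. Otherwise write $f^{[\rho]}(z)=f(\rho z)$ and $F^{[\rho]}(z)=F(\rho z)$, and choose $\rho<1$ with $\|f^{[\rho]}\|_1=M$. The series $f^{[\rho]}$ is admissible. The matrix $T(F^{[\rho]})$ is obtained from $T(F)$ by conjugation with $\mathrm{diag}(1,\rho,\dots,\rho^{N-1})$, so
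$$\log\|T(F)\|\le M+N\log(1/\rho). \tag{7}$$
For the same reason, each minor of $T(F^{[\varrho]})$ is a constant times a power of $\varrho$. Hence $\Phi(F^{[\varrho]})$ is a convex function of $\log\varrho$. We estimate it at $\varrho=\rho/M$ and at $\varrho=\rho$.

At the first point $\|f^{[\rho/M]}\|_1\le1$. Thus all $|\log s_i|\le1$, and $\Phi(F^{[\rho/M]})\le N$.

For the second point, let $N'=\lfloor N/2\rfloor$. We have $|f^{[\rho]}|\le3M$ on $|z|\le\lambda$. By (6), the coefficients of $F^{[\rho]}$ beyond degree $N-N'$ have absolute sum at most $1/2$. Consequently, for every signal $p$ of degree less than $N'$,
$$|p|^2+|F^{[\rho]}p|^2\ge\int\big(\tfrac12+|F^{[\rho]}(z)|^2\big)|p(z)|^2 .$$
The determinant of a symmetric matrix $\ge I$ is at least that of any leading block. By Szegő's inequality, the $N'\times N'$ Toeplitz determinant of a positive weight $W$ is at least $\exp(N'\int\log W)$. Since $\mathrm{Re}f^{[\rho]}$ has mean zero,
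$$\int\log\big(\tfrac12+|F^{[\rho]}|^2\big)+\log2\ \ge\ \int|\mathrm{Re}f^{[\rho]}|\ \ge\ \frac12\max_k|f_k|\rho^k\ \ge\ \frac{M-1}{2d}.$$
It follows that $\Phi(F^{[\rho]})\ge NM/(8d)-2N=N(4b\log N-2)$.

The slope of the convex function between the two points is therefore at least $N(4b\log N-3)/\log M\ge bN$. By convexity $\Phi(F)\ge bN\log(1/\rho)$, and (7) completes the proof. ∎

**Comment on Lemma 3.2.** Part (a) holds however large the gain of $F$ is. Part (b) says that no small group of large singular values can account for most of $\Phi$. This prevents the plant parameters from hiding a bad noise model by cancelling a few explosive directions.

**Lemma 3.3** *If $\nu\le c$, then with probability at least $1-2\delta$ every $\theta\in\Theta$ with $V_N(\theta)\le V_N(\theta_0)$ satisfies*
$$\|f\|_1\le K\nu/\sqrt\Lambda. \tag{8}$$

**Proof:** We work on the event $|e|\le2\sqrt N$, which has probability at least $1-\delta$. Let $b=16K_2(m+1)$, with $K_2$ from Lemma A.2, and let $M=32bd\log N$. Lemma 3.2 applies because $\nu$ is small.

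For an integer $i\ge0$, let the $i$th shell be the set of filters $F=H_0/H$ with $i\le\Phi(F)<i+1$. In this shell $\|T(F)\|$ and $\|T(1/F)\|$ are at most $\Gamma=\exp(M+(i+1)/b)$. Hence $|F(e+v)|\le|e|$ implies $|v|\le4\sqrt N\,\Gamma$. By Lemma A.2, these vectors $v$ have a net of radius $1/(N\Gamma)$ whose cardinality has logarithm at most
$$K_2m\log(8N^{3/2}\Gamma^2)\le K(m+1)^2d\log N+(i+1)/8 .$$

By Lemma 3.2(a), the first $2d$ coefficients of $f$ have absolute sum at most $1+\exp(64d(i+1)/N)$. By (4), the others have absolute sum at most $K/N$. The shell therefore contains a net of radius $K/N$, for the distance $\|\log F-\log F^*\|_1$, whose cardinality has logarithm at most
$$Kd\log N+128d^2(i+1)/N\le Kd\log N+(i+1)/8 .$$

If $|F(e+v)|\le|e|$, the nearest net points $F^*$ and $v^*$ satisfy $|F^*(e+v^*)|\le\exp(K/N)(|e|+1/N)$, and hence
$$|F^*(e+v^*)|^2\le|e|^2+K. \tag{9}$$
For fixed $F^*$ and $v^*$, completing the square in a Gaussian integral gives
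$$E\exp\frac{|e|^2-|F^*(e+v^*)|^2}{4}\le\exp\big(-\Phi(F^*)/2\big).$$
So (9) has probability at most $K\exp(-i/2)$. By a union bound, the $i$th shell contains a model with $V_N(\theta)\le V_N(\theta_0)$ with probability at most $\exp(K(m+1)^2d\log N-i/4)$.

These probabilities sum to at most $\delta$ over $i\ge K(m+1)^2d\Lambda$. In the remaining shells Lemma 3.2(a) gives $\log(1+\|f^\circ\|_1^2)\le K\nu^2/\Lambda$. Together with (5), this proves (8). ∎

From now on let
$$r_k=\langle e,z^ke\rangle/\sqrt N,\qquad r=\sum_{k=1}^dr_kz^k .$$

**Proof of Theorem 2.1:** We use the following events, which hold together with probability at least $1-K\delta$:

- the event of Lemma 3.3;
- that of Lemma A.1 with $L=\lceil6d\Lambda\rceil$, so that $\epsilon\le K\nu$, and with the index sets $[1,d]$, $(d,L]$ and $(d_0,d]$;
- that of Lemma A.2 for $Q=I$, and for each $Q=T(z^k)^TT(z^i)$, $0\le k,i<N$, with $\delta/N^2$ in place of $\delta$.

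In particular $\big|\|r\|_2-\sqrt d\big|\le K\sqrt\xi$.

Consider any $\theta$ satisfying (8), and put $h=F-1$, $w=\sqrt N\,h$ and $s=Fv$. Then
$$N\big(V_N(\theta)-V_N(\theta_0)\big)=|he|^2+2\sum_{k\ge1}r_kw_k+|s|^2+2\langle Fv,Fe\rangle .$$
By (6), $\sum_{k>L}|h_k|\le N^{-3}$. Lemma A.1(a) therefore gives $|he|^2=(1+O(\nu))\|w\|_2^2+O(1)$, and the terms with $k>L$ in the sum contribute $O(1)$.

Next, $\|h-f\|_2\le K\|f\|_\infty\|h\|_2$. Using (5) and (8),
$$\Big|\sum_{d<k\le L}r_kw_k\Big|\le K\sqrt{d\Lambda}\,\Big(\frac{\nu\|w\|_2}{\sqrt\Lambda}+\frac1d\Big)\le K\nu(d+\|w\|_2^2)+K\xi,$$
where we used $d\ge c\log N$.

For the last term, expand $\langle Fv,Fe\rangle=\sum_{k,i}F_kF_i\langle z^kv,z^ie\rangle$ and separate the term $k=i=0$. Since $|v|\le2|s|$,
$$|\langle Fv,Fe\rangle|\le K|v|\Big(\sqrt{m+\xi}+(\|F\|_1^2-1)\sqrt{m+\Lambda}\Big)\le K|s|\sqrt{m+\xi}.$$

Define $S(\theta)=\|w+r\|_2^2+|s|^2$. As $\|w\|_2^2\le2S+K(d+\xi)$ and $\nu$ is small, the three estimates combine to
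$$\Big|N\big(V_N(\theta)-V_N(\theta_0)\big)+\|r\|_2^2-S(\theta)\Big|\le\tfrac12S(\theta)+K(\nu d+m+\xi). \tag{10}$$
Moreover, (1) and the triangle inequality give
$$\sqrt{1-d/N}\,\big(\|r\|_2-\sqrt S\big)\le\sqrt{N\Delta}\le\|r\|_2+\sqrt S. \tag{11}$$
The estimate $\hat\theta_N$ satisfies (8), so (10) yields $S(\hat\theta_N)\le K(d+m+\xi)$. This proves (2), and also (3) when $\xi>d$.

Now let $\xi\le d$ and $n\ge2\max(n_0,d)$. Then $\|r\|_2\le K\sqrt d\le d$, so Lemma 3.1 applies to $g=N^{-1/2}\sum_{k=1}^{d_0}r_kz^k$. The model $\theta^*$ with plant $G_0$ and noise model $H_0R_g$ belongs to $\Theta$. It satisfies (8), because $\|g\|_1\le Kd/\sqrt N$. For this model $s=0$, and $|h+g|\le K|g|^2$ on the unit circle. Hence
$$S(\theta^*)\le2\sum_{d_0<k\le d}r_k^2+K\nu^2d\le K(\log d+\xi+\nu d).$$
Apply (10) to both $\hat\theta_N$ and $\theta^*$, and use $V_N(\hat\theta_N)\le V_N(\theta^*)$. This gives $S(\hat\theta_N)\le K(\nu d+m+\xi+\log d)$, and (3) follows from (11). ∎

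**Proof of Theorem 2.2:** Let $H_0=R_g$ with $g=\sum_{k=1}^lg_kz^k$. Draw the $g_k$ independently from the density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, where $a=d/\sqrt N$. This density has Fisher information $\pi^2/a^2$. Put $\alpha_k=\sqrt{N-k}\,g_k$, and let $\varphi(\alpha,y)$ be the joint density of $\alpha$ and the data.

The derivative of the log-likelihood with respect to $g_k$ is $\langle e,z^k(1+g/j)^{-1}e\rangle$. The matrix of this quadratic form is strictly lower triangular. Its mean is therefore zero, and its variance is the squared Frobenius norm of the matrix. By Lemma 3.1 this is at most $(N-k)(1+K/d)$. Since $N/(N-k)\le1+d$ for $k\le l$, adding the information of the prior gives
$$E|\nabla_\alpha\log\varphi|^2\le l(1+K/d). \tag{12}$$

Fix $y$, and let $\mathcal A(y)$ be the set of $\alpha$ in the support of the prior for which $N\Delta(\hat H(y))\le t$. The $k$th coefficient of $F=R_g/\hat H(y)$ equals $g_k$ plus a polynomial in $g_1,\dots,g_{k-1}$. The map $\alpha\mapsto(\sqrt{N-k}\,F_k)_{k\le l}$ is thus a volume preserving bijection. By (1), the volume of $\mathcal A(y)$ is at most $\omega_lt^{l/2}$, where $\omega_l$ is the volume of the unit ball in $\mathbb R^l$.

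The sharp Sobolev inequality on $\mathbb R^l$ (Federer and Fleming (1960)) states that
$$\|\varphi\|_{L^{l/(l-1)}}\le\frac{\|\nabla\varphi\|_{L^1}}{l\,\omega_l^{1/l}},$$
with the supremum norm on the left when $l=1$. Combined with Hölder's inequality, it gives
$$\int_{\mathcal A(y)}\varphi(\alpha,y)\,d\alpha\le\frac{\sqrt t}l\int_{\mathbb R^l}|\nabla_\alpha\varphi(\alpha,y)|\,d\alpha .$$
Integrate over $y$, and use the Cauchy–Schwarz inequality and (12). The claimed bound holds on average over the prior, and hence for some $H_0$. ∎

**Construction of the estimator and proof of Theorem 2.3:** It suffices to treat small $\tau$ and to obtain the factor $1+K\tau$. The estimate is $\hat H=\exp g$, where $g$ is a real polynomial of degree at most $d$ with $g(0)=0$. We start from $g=0$ and update $g$ in three stages. At any moment $f=\log H_0-g$ is admissible, and the residual $x=\exp(-g)y=Fe$ can be computed from the data.

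The first two stages use the following operation. Let $\zeta$ run over the $(2d+1)$th roots of unity. Given real numbers $a_\zeta=a_{\bar\zeta}$, an *update at radius $\rho\le1$* adds to $g$ the polynomial
$$\frac2{2d+1}\sum_\zeta a_\zeta\sum_{k=1}^d\Big(\frac z{\rho\zeta}\Big)^k .$$
This linear map annihilates constants and recovers $f^\circ$ from the values $\mathrm{Re}f^\circ(\rho\zeta)$. On $|z|=\rho$ the inner sum is bounded by $\min(d,2/|1-z/(\rho\zeta)|)$. The map therefore has norm at most $K\log2d\le K\Lambda$ between supremum norms. In view of (5), if $a_\zeta-\mathrm{Re}f(\rho\zeta)$ is within $\beta$ of a constant for all $\zeta$, then after the update
$$|f^\circ|\le K\Lambda(\beta+N^{-1/2})\quad\text{on }|z|\le\rho. \tag{13}$$

*Stage 1: moving out from the origin.* For $i=\lceil d\log2n\rceil,\dots,2,1$, update at radius $\lambda^{-i}$ with $a_\zeta=\log|x(\lambda^{-i}\zeta)|$.

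There are at most $Kd^3\le N^4$ points $\lambda^{-i}\zeta$. At each of them $\mathrm{Re}\,e(z)$ is Gaussian with variance at least one. So with probability at least $1-2\delta$, we have $|e(z)|\ge\delta/N^4$ at all these points and $|e(z)|\le2N$ on the unit disc.

Let $M=K_3\Lambda^2$. We claim that $|f^\circ|\le M$ on $|z|\le\lambda^{-i-1}$ before step $i$. At the start this holds because $|f^\circ|\le2$ on $|z|\le1/(2n)$.

If the claim holds before step $i$, then $|f|\le9M$ on $|z|\le\lambda^{-i+1}$. The polynomial $x(z)$ is the truncated Taylor series of $F(z)e(z)$. Cauchy's estimate gives, on $|z|=\lambda^{-i}$,
$$\Big|\frac{x(z)}{F(z)}-e(z)\Big|\le4Nd\exp(18M-N/d)\le\frac\delta{2N^4}.$$
Thus (13) applies with $\beta=5\Lambda$. Choosing $K_3$ large enough gives $|f^\circ|\le M$ on $|z|\le\lambda^{-i}$, which continues the induction. At the end of the stage, $|f|\le9M$ on $|z|\le\lambda$.

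*Stage 2: one spectral estimate.* Put
$$\beta=c\tau/\Lambda,\qquad\ell=\lceil dM/\beta\rceil,\qquad\kappa=\lceil30M\rceil,\qquad L=2\ell\kappa .$$
Then $L\le Kd\Lambda^4/\beta$, so the hypothesis on $N$ makes Lemma A.1 applicable with $\epsilon\le\beta$. Let $p$ be $(1+z+\dots+z^{\ell-1})^\kappa$, normalised so that $\|p\|_2=1$, and let $p_\zeta(z)=p(z/\zeta)$. Update once at radius $1$, taking for $a_\zeta$ the logarithm of the Euclidean norm $|p_\zeta x|$.

By (6),
$$\sum_{k>L/2}|F_k|\le N^{-3}\exp(-9M). \tag{14}$$
Since $\|p_\zeta F\|_2\ge\exp(-9M)$, Lemma A.1(a), applied after truncating $F$ at degree $L/2$, gives
$$|p_\zeta x|^2=N(1+O(\beta))\int|p_\zeta|^2|F|^2 .$$
On the unit circle $|f'|\le9Md$. Hence $|F/F(\zeta)|^2=1+O(\beta)$ within the angle $2\pi/\ell$ of $\zeta$. Outside this arc, $|p_\zeta|^2\le4^{-\kappa}p(1)^2\le4^{-\kappa}L$ and $|F/F(\zeta)|^2\le\exp(36M)$. The product of these two bounds is less than $\beta$. Therefore
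$$a_\zeta=\mathrm{Re}f(\zeta)+\log\sqrt N+O(\beta).$$
By (13), the update gives $\|f^\circ\|_\infty\le\tau$, provided the constant in $\beta$ is small enough.

*Stage 3: removing the residual correlations.* Let $\mathcal G$ be the set of trial polynomials within $\|\cdot\|_\infty$-distance $\tau$ of the output of Stage 2. It is closed and convex, and it contains $(\log H_0)^\circ$. Repeat the following step $\lceil\log_2N\rceil$ times: add
$$\sum_{k=1}^d\frac{\langle x,z^kx\rangle}{|x|^2}\,z^k \tag{15}$$
to $g$, and project the result onto $\mathcal G$ in the norm $\|\cdot\|_2$.

For all $g\in\mathcal G$ we have $\|f\|_\infty\le3\tau$, and (14) still holds. With $h=F-1$, it follows that $\|h-f\|_2\le K\tau\|f\|_2$ and $|x|^2=N(1+O(\tau))$. Let $\psi$ be a real polynomial of degree at most $d$ with $\psi(0)=0$ and $\|\psi\|_2=1$. Then
$$\begin{aligned}\langle x,\psi x\rangle&=\langle e,\psi e\rangle+\langle e,\psi he\rangle+\langle he,\psi Fe\rangle\\&=\sqrt N\langle r,\psi\rangle+N\langle f^\circ,\psi\rangle+O(\tau N\|f\|_2+1).\end{aligned}$$
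Here we truncated $h$ at degree $L/2$, and used Lemma A.1(b) for the second term and Lemma A.1(a) for the third.

So (15) equals $(1+O(\tau))(f^\circ+r/\sqrt N)$, up to an error of norm $O(\tau\|f\|_2+1/N)$. Projection does not increase the distance to $(\log H_0)^\circ$. Each step therefore satisfies
$$\|f^\circ_{\rm new}\|_2\le K\tau\|f^\circ\|_2+\frac{(1+K\tau)\|r\|_2+K}{\sqrt N}.$$
For $K\tau\le1/2$, the final iterate has $\sqrt N\|f\|_2\le(1+K\tau)\|r\|_2+K$. To conclude, note that $\sqrt\Delta\le\|h\|_2\le\exp(3\tau)\|f\|_2$, and that $\|r\|_2\le\sqrt d+K\sqrt\xi$ by Lemma A.1(c). ∎

**Proof of Theorem 2.4:** As $2\le N\le cn$, we may assume that $n$ is large. Let
$$k=\Big\lfloor\frac{\log n}{2\log(1+1/\eta)}\Big\rfloor,\qquad j=\Big\lceil\frac{2\sqrt n}\eta\Big\rceil,\qquad R=\Big(1+\frac{2z(1-z)^k}j\Big)^j .$$
For $|z|<1/\eta$ we have $|2z(1-z)^k|<j$. Also $j(k+1)\le n$, so $R\in\mathcal P_n$.

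Consider the two systems $H_1=(1-\eta z)^{-n}$ and $H_2=RH_1$. Their coefficients of $z$ differ by $2$, so no estimate has $|F_1|<1$ for both. It remains to show that the two laws of the data are within $1/3$ in total variation.

Put $\beta=(1+1/\eta)^{-2}$. On the unit circle $|R-1|\le\exp(2|1-z|^k)-1$. Hence $\big||R|^2-1\big|$ is at most $K/n$ where $|1-z|\le\beta$, and at most $\exp(4\sqrt n)$ everywhere.

On the circle we also have $|1-\eta z|^2=(1-\eta)^2+\eta|1-z|^2$. Thus, where $|1-z|>\beta$, the weight $|H_1|^2$ is at most $\exp(-c_1n)$ times its minimum on the arc $J=\{|1-z|\le\beta/2\}$.

The Turán–Nazarov inequality (Nazarov (1994)) states that a polynomial $p$ with at most $N$ terms satisfies $\|p\|_\infty\le(K/\mathrm{meas}\,U)^{N-1}\sup_U|p|$ for every subset $U$ of the circle with positive measure. Apply it to the part of $J$ on which $|p|^2$ is at most twice its mean over $J$. This gives $\int|p|^2\le\exp(KN)\int_J|p|^2$. Hence, for $\deg p<N\le cn$,
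$$\int|p|^2\,\big||H_2|^2-|H_1|^2\big|\le\Big(\frac Kn+\exp(4\sqrt n+KN-c_1n)\Big)\int|p|^2|H_1|^2\le\frac Kn\int|p|^2|H_1|^2 .$$
The covariance matrix $\Sigma_i$ of the data under $H_i$ has the quadratic form $\int|p|^2|H_i|^2$. So all eigenvalues of $\Sigma_1^{-1}\Sigma_2$ are $1+O(1/n)$, and the Kullback–Leibler divergence between the two laws is $O(N/n^2)$. Pinsker's inequality finishes the proof. ∎

## 4 Concluding remarks

A bound $\eta<1$ on the poles and zeros of a noise model limits how much the model can overfit. Once the order exceeds twice both $d$ and the true order, the class behaves like one with about $\log(n\sqrt N)/\log(1/\eta)$ free parameters. This number gives the loss of the prediction error method and also the best loss attainable in the worst case.

When $N$ is much smaller than $n$, the information lies in a transient of very large dynamic range. The results assume that this transient is recorded exactly, and Theorem 2.4 shows that knowledge of the initial state cannot be dispensed with.

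Two questions are left open. We do not know whether the prediction error estimate itself remains optimal for $N$ between $d$ and $d^2$. Nor do we know whether the factor $(\log\log n)^8$ in the sample size can be removed.

## A Bounds for the noise and the plant

We use three standard facts about a standard Gaussian vector (Vershynin (2018)). In the first two, $x\ge\log2$ and the failure probability is at most $\exp(-x)$.

- A quadratic form with matrix $Q$ is within $K(\|Q\|_{\rm Frob}\sqrt x+\|Q\|x)$ of its mean (Hanson–Wright).
- A $1$-Lipschitz function is within $K\sqrt x$ of its mean, and its variance is at most one.
- The expected supremum of the linear forms indexed by a set is at most $K\int_0^\infty\sqrt{\log\mathcal N(\gamma)}\,d\gamma$, where $\mathcal N(\gamma)$ is the covering number of the set (Dudley).

**Lemma A.1** *Let $1\le L\le cN/\Lambda$ and $\epsilon=K\sqrt{L\Lambda/N}$, and fix $J\subset\{1,\dots,L\}$. With probability at least $1-2\delta$, the following hold for all complex polynomials $p,\psi$ of degree at most $L$:*

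*(a) $|\langle pe,\psi e\rangle-N\langle p,\psi\rangle|\le\epsilon N\|p\|_2\|\psi\|_2$;*

*(b) $|\langle e,pe\rangle|\le\epsilon N\int|p|$, if $p(0)=0$;*

*(c) $\big|(\sum_{k\in J}r_k^2)^{1/2}-(\sum_{k\in J}(1-k/N))^{1/2}\big|\le K\sqrt\xi$.*

**Proof:** Let $W(z)=\sqrt N\sum_{k=1}^Lr_kz^k$, and let $e^\dagger$ be the polynomial of degree less than $L$ formed from the last $L$ noise samples. For $|z|=1$, $W(z)$ is a centred quadratic form whose matrix has Frobenius norm at most $\sqrt{NL}$ and operator norm at most $L$. The real and imaginary parts of $e^\dagger(z)$ are Gaussian with variance at most $L$.

By Bernstein's inequality for derivatives, the supremum of a polynomial of degree at most $L$ is at most twice its maximum over the $8L$th roots of unity. A union bound therefore gives an event $\mathcal E$, of probability at least $1-\delta N^{-4}$, on which
$$\big||e|^2-N\big|+2\|W\|_\infty+\|e^\dagger\|_\infty^2\le\epsilon N .$$
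Part (b) follows from Parseval's identity.

The untruncated product $p(z)e(z)$ has squared norm $\int|p(z)|^2(|e|^2+2\,\mathrm{Re}\,W(z))$. The part removed by truncation involves only the last $L$ samples and has norm at most $\|p\|_2\|e^\dagger\|_\infty$. This proves (a) for $p=\psi$. The general case follows because the form is Hermitian.

For (c), write $\chi(e)=(\sum_{k\in J}r_k^2)^{1/2}$ as the maximum of $\langle e,T(p)e\rangle/\sqrt N$ over real $p$ supported on $J$ with $\|p\|_2=1$. On $\mathcal E$, both $|T(p)e|$ and $|T(p)^Te|$ are at most $(\int|p(z)e(z)|^2)^{1/2}\le2\sqrt N$. Hence $\chi$ is $4$-Lipschitz on $\mathcal E$.

Let $\tilde\chi$ be a nonnegative $4$-Lipschitz extension to $\mathbb R^N$. Both $\chi$ and $\tilde\chi$ have $L^4$ norm at most $KN$, and they differ with probability at most $N^{-4}$. Thus $E(\chi-\tilde\chi)^2\le K$. As $\tilde\chi$ has bounded variance, $E\tilde\chi$ is within $K$ of $(E\chi^2)^{1/2}=(\sum_{k\in J}(1-k/N))^{1/2}$. Concentration of $\tilde\chi$ now gives (c). ∎

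Since $G_0-G=(B_0A-BA_0)/(AA_0)$, every signal $v$ of Section 1.3 belongs to the cone
$$\mathcal V=\{A^{-1}P\tilde u:\ A\in\mathcal P_m,\ P\text{ real},\ \deg P\le2m,\ P(0)=0\},\qquad\tilde u=(H_0A_0)^{-1}u .$$

**Lemma A.2** *There is a constant $K_2\ge1$ such that, for $0<\gamma\le1$, the set $\{v\in\mathcal V:|v|\le1\}$ can be covered by $(2/\gamma)^{K_2m}$ balls of radius $\gamma$. For each fixed matrix $Q$ with $\|Q\|\le1$, with probability at least $1-\delta$,*
$$|\langle v,Qe\rangle|\le K|v|\sqrt{m+\xi}\qquad\text{for all }v\in\mathcal V .$$

**Proof:** The case $m=0$ is trivial. For $m\ge1$, we first show that $\{\log A:A\in\mathcal P_m\}$ contains a $\gamma/4$-net in $\|\cdot\|_1$ of size at most $(2/\gamma)^{Km}$.

If $\gamma\le1/m$, discretise the roots, using
$$\|\log(1-az)-\log(1-a^*z)\|_1\le\frac{|a-a^*|}{1-\eta}.$$
This requires at most $(Km/\gamma)^{2m}\le(2/\gamma)^{Km}$ points. If $\gamma>1/m$, it is enough to discretise the first $K\log2m$ coefficients of $\log A$, each of which is bounded by $m$. This requires at most $\exp(K\log^22m)\le2^{Km}$ points.

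Let $v=A^{-1}P\tilde u$ with $|v|\le1$, and let $A^*$ be the net point nearest to $A$. Then $v$ is within $\exp(\gamma/4)-1\le\gamma/2$ of $(A/A^*)v$. This vector lies in the ball of radius $2$ of a linear space that depends only on $A^*$ and has dimension at most $2m$. Each such ball is covered by $(K/\gamma)^{2m}$ balls of radius $\gamma/2$, which proves the first claim. The second follows from Dudley's bound and Gaussian concentration. ∎
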